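# How Strong Can the Associations in a Causal Explanation of a Covariance Graph Be?

Claude

*Autonomous unpublished manuscript*

## Summary

Pearl and Wermuth showed that every covariance graph is generated by a directed acyclic graph with latent nodes. We ask how far this result can be strengthened to account for the sizes of the correlations. For large $n$ we construct a correlation matrix of order $n$ whose nonzero entries all have magnitude at least $c/\log^2 n$, while every recursive system generating its graph, linear or not, has mean absolute correlation $O(\log^3 n/n)$ on the edges. This is optimal up to the logarithmic factor. For a fixed threshold $\tau$ and large $n$, the strength that can be guaranteed to all correlations of magnitude at least $\tau$ is $n^{-1+\Theta(\tau)}$. A constant strength can be guaranteed exactly when $1-\tau=O(1/\log n)$.

## 1 Introduction

The **covariance graph** of a correlation matrix $\Sigma=(\rho_{ij})$ joins $i$ and $j$ when $\rho_{ij}\neq0$. A directed acyclic graph, or **dag**, **generates** this graph if the adjacent pairs are exactly those with a common ancestor, each node counting as its own ancestor. The missing edges are then explained by the structure of the dag, whatever its parameters.

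Pearl and Wermuth [14, Theorem 3] observed that every graph is generated by a dag with latent nodes, since each edge can be given its own hidden cause. They also pointed out that small correlations are easily taken for zeros. These two remarks bear on each other. A variable with many hidden causes must divide its variance among them, so an explanation may reproduce every edge and yet make most edges too weak to be seen. We ask whether a better dag can always avoid this.

Drton and Yu [2] showed that hidden causes attached to cliques reproduce all covariance matrices with a given graph only when the graph is chordal. Fox, Käufl and Drton [5] treated the corresponding question for chain graphs, and Kela et al. [9] derived semidefinite constraints that also hold for nonlinear latent models. Textor, Idelberger and Liśkiewicz [17] studied the number of latent nodes required. Our concern is the worst loss of strength over all graphs and all generating dags.

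The closest quantitative results come from graph theory. Feige [3] constructed graphs whose clique number falls short of the Lovász bound by a factor $n/2^{O(\sqrt{\log n})}$; see also Alon and Szegedy [1]. Feige, Langberg and Schechtman [4] obtained a gap $n/\operatorname{polylog} n$ for a weaker relaxation by sampling points on a sphere. Their inner products satisfy inequalities, whereas a covariance graph requires exact zeros. We follow their sampling strategy and supply a counting theorem for exact orthogonality.

We consider three problems.

(i) How much strength can be lost when every nonzero correlation is large, and does it help to admit weak dependencies on the missing edges?

(ii) How much strength can be guaranteed to all correlations above a given threshold?

(iii) Can the loss be unbounded when every nonzero correlation exceeds a fixed constant in magnitude?

Theorems 1 to 3 address these problems in turn, and Theorem 4 is the counting theorem. Proofs are in the Appendix.

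## 2 Main Results

Logarithms are natural. The letters $c,C$ denote positive absolute constants, which may change from line to line.

**Definition 1** (*recursive system*) *A recursive system on a finite dag makes each variable a measurable function of its parents and its own disturbance, the disturbances being independent. The observed variables $Y_1,\dots,Y_n$ are real, with finite positive variances and correlations $r_{ij}$. All other nodes are latent.*

Standardize $Y_i$ and take its Hoeffding decomposition $Y_i=\sum_S Y_{i,S}$ over nonempty sets $S$ of disturbances [13, Chapter 8]. Components indexed by different sets are orthogonal, and $Y_{i,S}=0$ unless all disturbances in $S$ belong to ancestors of $i$. Put $w_{iS}=\|Y_{i,S}\|_2$.

**Definition 2** (*gross correlation*) *The gross correlation of $i$ and $j$ is $s_{ij}=\sum_S w_{iS}w_{jS}$.*

Thus $s_{ii}=1$ and $|r_{ij}|\le s_{ij}$, and $s_{ij}=0$ when $i$ and $j$ have no common ancestor. In a linear system with nonnegative coefficients, $s_{ij}=r_{ij}$. A small $s_{ij}$ describes a dependency that is weak without the help of cancellation between components.

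**Lemma 1** *Let $G$ have clique number $\omega$. If a recursive system has $s_{ij}\le\varepsilon$ on every missing edge of $G$, then*
$$\sum_{i,j}s_{ij}\le\omega(n+\varepsilon n^2).$$

This follows from the Motzkin–Straus inequality [12], which states that for $w\ge0$,
$$\Big(\sum_i w_i\Big)^2\le\omega\Big(\sum_i w_i^2+\sum_{i\ne j\text{ nonadjacent}}w_iw_j\Big),\tag{1}$$
the last sum being over ordered pairs. Apply (1) to each vector $(w_{iS})_i$ and add.

**Example 1** Take two blocks of $m=n/2$ variables, uncorrelated within blocks, with cross-correlation matrix $H/(2\sqrt m)$ for a Hadamard matrix $H$. Here $\omega=2$, so every generating system has mean absolute correlation at most $2/n$ on the edges. The loss is of order $\sqrt n$, but the correlations were weak from the start.

For problem (i) the loss can be much larger.

**Theorem 1** *For every sufficiently large $n$ there is a positive definite correlation matrix of order $n$, with covariance graph $G$, such that:*

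*(a) all but a fraction $O(1/\log n)$ of the pairs are edges, and $|\rho_{ij}|\ge c/\log^2n$ on every edge;*

*(b) for every $\varepsilon\ge0$ and every recursive system with $s_{ij}\le\varepsilon$ on the missing edges, the mean of $|r_{ij}|$ over the edges is at most $C(1/n+\varepsilon)\log^3n$.*

*In particular, this mean is $O(\log^3n/n)$ whenever the dag generates $G$.*

One hidden cause per edge already achieves $|r_{ij}|=1/n$ on every edge of every graph. On this graph, no use of deeper dags or nonlinear equations improves on that by more than a factor $O(\log^3 n)$. Negative correlations are not essential: squaring each entry preserves positive definiteness and the graph, and makes all edge correlations at least $c/\log^4n$.

**Remark:** Lemma 1 uses only the stated properties of the numbers $w_{iS}$. Hence (b) also covers linear feedback systems with a reduced form in independent disturbances. With $\varepsilon=0$ it covers finite mixtures of systems that have a common mean and each imply the missing edges; here one indexes the $w$'s by the component as well as by $S$.

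We turn to problem (ii).

**Definition 3** (*retained strength*) *For $0<\tau<1$, call a pair $i\ne j$ strong if $|\rho_{ij}|\ge\tau$. Let $t(n,\tau)$ be the supremum of the $t\in[0,1]$ such that, for every positive definite correlation matrix of order $n$, some recursive system generates its covariance graph and has $|r_{ij}|\ge t$ on all strong pairs.*

**Theorem 2** *(a) For every fixed $\tau\in(0,1)$ and all sufficiently large $n$,*
$$\tfrac1{11}\,n^{-1+\tau/4}\le t(n,\tau)\le n^{-1+C\tau}.$$
*(b) For all $n\ge2$ and $\tau\in(0,1)$,*
$$\tfrac1{384}\,n^{-8(1-\tau)}\le t(n,\tau)\le Cn^{-c(1-\tau)}.$$
*Both lower bounds hold for all $n\ge2$ and all $\tau$. They are achieved by linear Gaussian systems that preserve the sign of every correlation.*

By (b), $t(n,\tau_n)$ stays bounded away from zero if and only if $1-\tau_n=O(1/\log n)$. Even correlations of $0.99$ may have to shrink by a power of $n$. By the lower bound in (a), a collapse to $\operatorname{polylog}(n)/n$ requires a smallest nonzero correlation of magnitude $O(\log\log n/\log n)$. The logarithmic scale in Theorem 1(a) is therefore unavoidable.

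The examples for Theorem 2 contain nonzero correlations below the threshold. Problem (iii) excludes these.

**Theorem 3** *For $m\ge3$ and $n=2^{m^2+1}$ there is a positive definite correlation matrix of order $n$ whose nonzero entries all have magnitude at least $1/20$, such that every recursive system generating its graph has an edge with $|r_{ij}|\le3\cdot2^{-m/3}$.*

Finally we state the counting theorem. Let $U$ consist of the 32 vectors in $\{\pm1\}^6$ with an even number of negative entries, and let $\Omega=U^k\subset\mathbb R^{6k}$.

**Theorem 4** *Let $k$ be even and $1\le L\le ck$. If $A\subseteq\Omega$ has density at least $e^{-L}$ and $x,y$ are independent and uniform in $A$, then*
$$P(\langle x,y\rangle=0)\ge c\,k^{-1/2}\exp(-CL^2/k).$$

The order $L^2/k$ is optimal. Fixing $j$ blocks gives $L=j\log32$ and, by Hoeffding's inequality, probability at most $e^{-j^2/2k}$. The existence of orthogonal pairs in exponentially thin subsets of the cube is due to Frankl and Rödl [6]. Klartag and Regev [10] proved an estimate on the sphere that covers $L$ up to order $\sqrt k$. Theorem 2(a) needs the quadratic exponent for $L$ proportional to $k$.

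**Remark:** The graph of Theorem 1 comes from a Gram matrix $\Gamma$ of unit vectors in dimension $d=O(\log^2n)$. The matrix $(\Gamma_{ij}^2/n)$ is positive semidefinite, has trace one, vanishes on missing edges, and has entry sum at least $n/d$. So the Lovász bound exceeds the clique number, which is $O(\log^3 n)$, by a factor $\Omega(n/\log^5n)$. The largest previous factor known to us is that of [3].

## 3 Conclusions

Latent variables can explain any pattern of vanishing covariances, but in the worst case only by giving up almost all the strength of the remaining associations. For the matrix of Theorem 1, any recursive system that reproduces the correlations must have gross correlation at least $c/\log^5n$ on some missing edge. The zero on that edge then results from cancellation.

These are worst-case statements, and they do not say how often the phenomenon arises in data. Two gaps remain. The constants in the exponents of Theorem 2 do not match, and we do not know whether the loss $\exp(\Omega(\sqrt{\log n}))$ in Theorem 3 can be raised to a power of $n$.

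## Appendix: Proofs

We use two forms of hypercontractivity on the uniform cube [13, Chapters 9 and 10]:

- A polynomial $F$ of degree two satisfies $\|F\|_q\le(q-1)\|F\|_2$ for $q\ge2$.
- If $y$ arises from $x$ by flipping each bit independently with probability $(1-\eta)/2$, where $0\le\eta\le1$, then $E[w(x)w(y)]\le\|w\|_{1+\eta}^2$.

### A.1 Proof of Theorem 4

For $u,v\in U$ put $h(u,v)=\langle u,v\rangle/2$. For fixed $u$, the values $3,1,-1,-3$ occur $1,15,15,1$ times. Let $\mu_a$ be uniform on the pairs with $h(u,v)=a$. Its marginals are uniform.

For $a=\pm1$, the support of $\mu_a$ is a connected bipartite graph on two copies of $U$. Indeed, the graph of Hamming distance two on $U$ is connected and contains a triangle, which settles $a=1$. Negating $v$ settles $a=-1$.

**Lemma 2** *Let $f,g:U\to[0,\infty)$ and $Z_a=E_{\mu_a}[f(u)g(v)]$. Suppose $a=\pm1$ and $Z_a>0$. Let $\pi=fg\mu_a/Z_a$ and, with $H$ denoting entropy, let*
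$$J(\pi)=2\log15-H_\pi(u\mid v)-H_\pi(v\mid u)\ge0.$$
*Then $Z_{-a}/Z_a\ge1-C_0J(\pi)$ for an absolute constant $C_0$.*

*Proof.* By choosing $C_0$ large we may assume that $J$ is small. Pinsker's inequality shows that, on each edge of the bipartite graph, $\pi(u,v)$ is within $\sqrt J$ of both $\pi(u)/15$ and $\pi(v)/15$. Edges sharing an endpoint thus have probabilities within $2\sqrt J$ of each other. By connectedness, all 480 edges have probability $(1+O(\sqrt J))/480$.

Comparing edges with a common endpoint, and using connectedness again, we find that $f$ and $g$ are constant up to factors $1+O(\sqrt J)$. Rescale them to have mean one. Since $\mu_{\pm1}$ have uniform marginals,
$$Z_{\pm1}=1+E_{\mu_{\pm1}}[(f-1)(g-1)]=1+O(J).\qquad\square$$

Now let $x,y$ be independent and uniform in $\Omega$, and let $R$ be the event $x,y\in A$. Their *pattern* is $\mathbf h=(h(x_i,y_i))_{i\le k}$. Call coordinate $i$ *free* if $h_i=\pm1$, and write $\mathbf h^i$ for the pattern with $h_i$ negated. Put $p(\mathbf h)=P(R\mid\mathbf h)$. The conditioning in the next proof is the device used by Razborov [16] and Raz [15].

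**Lemma 3** *With $C_1=2C_0$ and $0\log(1/0)=0$,*
$$\sum_{i\text{ free}}\big(p(\mathbf h)-p(\mathbf h^i)\big)_+\le C_1\,p(\mathbf h)\log\frac1{p(\mathbf h)}.$$

*Proof.* Assume $p=p(\mathbf h)>0$. Let $P_{\mathbf h}=\bigotimes_i\mu_{h_i}$, and let $Q$ be this law conditioned on $R$. The relative entropy of $Q$ with respect to $P_{\mathbf h}$ is $\log(1/p)$.

For $S\subseteq\{1,\dots,k\}$, put $(W_j,V_j)=(x_j,y_j)$ if $j\in S$, and $(W_j,V_j)=(y_j,x_j)$ otherwise. Under $P_{\mathbf h}$ and given $W$, the free $V_j$ are independent and uniform on 15 values, and the others are determined. The chain rule and subadditivity of entropy give
$$\sum_{i\text{ free}}\big(\log15-H_Q(V_i\mid W)\big)\le\log(1/p).$$
Let $\pi_i$ be the $Q$-law of $(x_i,y_i)$ given $W_{-i}=(W_j)_{j\ne i}$. The variable $W_{-i}$ does not depend on whether $i\in S$. Averaging over a uniform $S$ therefore yields
$$\sum_{i\text{ free}}E_SE_QJ(\pi_i)\le2\log(1/p).\tag{2}$$

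Fix $S$ and a free $i$. Under $P_{\mathbf h}$ and given $W_{-i}$, the three objects $x_{-i}$, $y_{-i}$ and $(x_i,y_i)$ are independent. Define
$$f(u)=P_{\mathbf h}(x\in A\mid W_{-i},x_i=u),\qquad g(v)=P_{\mathbf h}(y\in A\mid W_{-i},y_i=v).$$
Neither these functions nor the law of $W_{-i}$ depend on $h_i$. Thus $p=EZ_{h_i}$ and $p(\mathbf h^i)=EZ_{-h_i}$. Under $Q$, the law of $W_{-i}$ is reweighted by $Z_{h_i}/p$, and $\pi_i=fg\mu_{h_i}/Z_{h_i}$. Lemma 2 gives
$$p(\mathbf h^i)/p\ge E_Q[Z_{-h_i}/Z_{h_i}]\ge1-C_0E_QJ(\pi_i).$$
Average over $S$ and apply (2). $\square$

We now prove the theorem. Let $\alpha\ge e^{-L}$ be the density of $A$. Put $T=\sum_ih_i=\langle x,y\rangle/2$ and $T'=\sum_{i\text{ free}}h_i$. Since $k$ is even, so is $T$.

*Step 1: given $R$, both sums are usually small.* The set $U$ is a group under coordinatewise multiplication. For a nontrivial character $\chi$, the $\chi(x_i)$ are independent uniform signs when $x$ is uniform in $\Omega$. Write $E_A$ for the mean over $A$, and put
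$$b_{ij}=E_A[\chi(x_i)\chi(x_j)],\qquad B=\sum_{i<j}b_{ij}^2,\qquad F=\sum_{i<j}b_{ij}\chi(x_i)\chi(x_j).$$
Hölder's inequality and hypercontractivity, with $q=L+1$, give
$$B=E_AF\le\alpha^{-1/q}\|F\|_q\le eL\sqrt B.$$
Consequently
$$E\Big[\Big(\sum_i\chi(x_i)\chi(y_i)\Big)^2\,\Big|\,R\Big]=k+2B\le k+2e^2L^2.$$
The summands of $T$ and of $T'$ are mean-zero functions of the group product $x_iy_i$. They are therefore fixed linear combinations of the 31 functions $\chi(x_i)\chi(y_i)$. By the inequalities of Minkowski and Chebyshev, there is $M=C(\sqrt k+L)$ such that $|T|,|T'|\le M$ with probability at least $3/4$ given $R$. Taking the constant in $1\le L\le ck$ small makes $k$ as large, and $M/k$ as small, as we need below.

*Step 2: good classes.* The *frame* $\phi$ of a pattern records its nonfree coordinates and their values. Given $\phi$, the free entries are independent uniform signs. Put $P(\phi,t)=P(R\mid\phi,T=t)$. Call $(\phi,t)$ *good* if:

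- $|t|\le M$, and the value of $T'$ determined by $(\phi,t)$ has magnitude at most $M$;
- there are at least $k/2$ free coordinates;
- $P(\phi,t)\ge\alpha^2/4$.

Given $R$, each condition fails with probability at most $1/4$. For the second, Hoeffding's inequality gives the bound $e^{-k/3+2L}$. Hence
$$P(R\text{ and }(\phi,T)\text{ is good})\ge\alpha^2/4.\tag{3}$$

*Step 3: moving to zero.* Take a good $(\phi,t)$ with $t>0$; the case $t<0$ is symmetric. At all levels between $t$ and $0$, the free entries have sum of magnitude at most $2M\le k/4$. Each sign therefore occurs at least $k/8$ times.

Within the frame, negating a random entry $+1$ of a uniform pattern at level $t$ gives a uniform pattern at level $t-2$. Write $\ell=-\log P(\phi,t)$. Lemma 3 and the concavity of $p\log(1/p)$ give
$$P(\phi,t-2)\ge P(\phi,t)\,(1-8C_1\ell/k).$$
The same inequality holds at each subsequent level. Initially $\ell\le4L$. While $\ell\le12L$ we have $8C_1\ell/k\le1/2$, so a step multiplies $\ell$ by at most $1+16C_1/k$. Over at most $M/2$ steps the total factor is at most $1+16C_1M/k\le3$, so the condition $\ell\le12L$ persists. The total increase of $\ell$ is thus $O(ML/k)=O(1+L^2/k)$, and
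$$P(\phi,0)\ge c\,e^{-CL^2/k}P(\phi,t).\tag{4}$$

For such a frame, $T=0$ prescribes a value of magnitude at most $2M$, of the correct parity, for a sum of between $k/2$ and $k$ uniform signs. Stirling's formula gives
$$P(T=0\mid\phi)\ge ck^{-1/2}e^{-CM^2/k}\ge ck^{-1/2}e^{-CL^2/k}.$$
The largest $P(\phi,t)$ over good $t$ is at least $P(R\text{ and good}\mid\phi)$. Apply (4) to that $t$, average over frames, and use (3). We obtain
$$P(R,\,T=0)\ge ck^{-1/2}e^{-CL^2/k}\alpha^2.$$
Dividing by $P(R)=\alpha^2$ completes the proof. $\square$

### A.2 Proof of Theorem 1 and of the upper bounds in Theorem 2

**Lemma 4** *Let $n\ge3$, let $k\ge C\log n$ be even, and draw $x^1,\dots,x^n$ independently and uniformly from $\Omega$. Join $i\ne j$ when $\langle x^i,x^j\rangle\ne0$. With probability at least $1-1/n$, the clique number is at most*
$$C\sqrt k\,(\log n)^2\exp(C\log^2n/k).$$

*Proof.* We use the procedure of Kleitman and Winston [11]. Let $\delta$ be the bound in Theorem 4 for $L=\log n$. Given $I\subseteq\Omega$, start with $A=\Omega$. While $A$ has density at least $1/n$:

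1. Choose $z\in A$ with the most orthogonal partners in $A$, breaking ties by a fixed order. It has at least $\delta|A|$ partners.
2. If $z\in I$, record $z$ and delete it and its partners from $A$. Otherwise delete only $z$.

At most $q=\lfloor1+\delta^{-1}\log n\rfloor$ points are recorded. The run is unchanged if $I$ is replaced by the set of recorded points. If $I$ has no orthogonal pair, it lies in the union of the recorded points and the final $A$.

We may assume $q\le n$, since the claim is otherwise trivial. For an index set $F$ of size at most $q$, run the procedure on $\{x^j:j\in F\}$, and let $B_F$ be the union of this set and the final $A$. Its density is at most $1/n+q/32^k\le2/n$. The points of every clique lie in some $B_F$.

The points with indices outside $F$ are independent of $B_F$. For $b\ge15$, the probability that at least $b$ of them lie in $B_F$ is at most $2^b/b!\le e^{-b}$. There are at most $n^{2q}$ sets $F$. With $b=\lceil(2q+1)\log n\rceil+15$, all cliques therefore have size at most $q+b$, with probability at least $1-1/n$. $\square$

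For such a sample put $\Gamma_{ij}=\langle x^i,x^j\rangle/(6k)$ and $\Sigma=(\Gamma+I)/2$. This is a positive definite correlation matrix with off-diagonal entries $T(x^i,x^j)/(6k)$.

*Theorem 1.* Take $k=2\lceil\log^2n\rceil$. Nonzero entries have magnitude at least $1/(3k)$. Conditioning on the frame shows that $P(T=0)=O(k^{-1/2})$. So with probability at least $1/2$, only a fraction $O(1/\log n)$ of the pairs are orthogonal. By Lemma 4, some sample has this property and also $\omega=O(\log^3n)$. Lemma 1 gives (b). $\square$

*Theorem 2(a), upper bound.* By enlarging $C$ we may assume that $\tau$ is below a small absolute constant. Take $k=2\lceil\tau^{-1}\log n\rceil$. For large $n$, the bound of Lemma 4 is at most $n^{C\tau}$.

A pair is strong if $T\ge6\tau k$. The summands of $T$ are independent, bounded and centered, with a fixed nondegenerate law, so their rate function at $6\tau$ is $O(\tau^2)$. By Cramér's theorem, a pair is strong with probability $\theta\ge n^{-C\tau}$ for large $n$. The fraction of strong pairs is then at least $\theta/2$ with probability at least $\theta/2>1/n$.

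Some sample thus has both properties. By Lemma 1, in any generating system the mean of $|r_{ij}|$ over its strong pairs is at most $2\omega/(\theta(n-1))\le n^{-1+C\tau}$. $\square$

*Theorem 2(b), upper bound.* Bounded $n$ is covered by the constant $C$. Let $k$ be the largest even integer with $32^k\le n$. Use all of $\Omega$, with normalized Gram matrix $\Gamma$, and put $\Sigma=\sqrt\tau\,\Gamma+(1-\sqrt\tau)I$. Add uncorrelated variables to reach order $n$.

Identify $\Omega$ with $\{\pm1\}^{5k}$ through the first five entries of each block. Draw $x$ uniformly and obtain $y$ by noise with parameter $\eta=1-(1-\sqrt\tau)/10$. A block changes with probability at most $5(1-\eta)/2$, so $E(1-\Gamma_{xy})\le(1-\sqrt\tau)/2$. By Markov's inequality, with probability at least $1/2$ either $x=y$ or the pair is strong. A generating system that retains strength $t$ therefore has $Es_{xy}\ge t/2$.

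Each function $w_S:x\mapsto w_{xS}$ is supported on a clique, which has density at most $e^{-ck}$ by Theorem 4. Hypercontractivity and Hölder's inequality give
$$Es_{xy}\le\sum_S\|w_S\|_{1+\eta}^2\le e^{-ck(1-\eta)/(1+\eta)}\sum_S\|w_S\|_2^2.$$
The last sum equals one, and $1-\eta\ge(1-\tau)/20$. The bound follows. $\square$

### A.3 Proof of the lower bounds in Theorem 2

Call $z\in\mathbb R^n$ *conforming* if $z_iz_j\rho_{ij}>0$ whenever $i\ne j$ and $z_iz_j\ne0$.

**Lemma 5** *Let $N$ be a finite sum, or an expectation, of matrices $zz^\top$ with $z$ conforming, and suppose $N_{ii}\le b$ for all $i$. Then some linear Gaussian system generates the covariance graph, preserves all signs, and has $|r_{ij}|=(|N_{ij}|+1/n)/(b+1)$ on every edge.*

*Proof.* Grouping by the support of $z$ writes $N$ as a finite sum of positive semidefinite matrices supported on cliques. Split these into rank-one terms. For each edge, add the term given by a conforming vector with entries of magnitude $n^{-1/2}$ at its two ends and zero elsewhere. Represent each term by a latent standard normal parent of its support. All variances are now below $b+1$, and individual disturbances raise them to $b+1$. $\square$

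Write $\rho_{ij}=\langle v_i,v_j\rangle$ with unit vectors $v_i$, and let $g$ be a standard Gaussian vector. Both constructions use Gaussian projections, in the spirit of Karger, Motwani and Sudan [8].

*Part (a).* Put $K=\lceil n^{\tau/2}\rceil$ and $D=n^{1-\tau/2}$. Call a set of nodes *balanced* if changing the signs of some of its variables makes all its correlations positive. Remove disjoint balanced sets of size $K$ for as long as possible. At most $D$ sets are removed. Change signs so that each has positive correlations, and undo these changes at the end. Let $V_0$ be the set of remaining nodes.

Take any $m$ nodes of $V_0$. On their $2m$ vectors $\pm v_i$, join those with positive inner product. This graph has clique number below $K$. Apply (1) with weights $w_a=\exp(\sqrt{\log m}\,\langle g,a\rangle)$ and take expectations. Since $Ew_aw_{a'}=m^{1+\langle a,a'\rangle}$,
$$\sum_{a,a'}m^{\langle a,a'\rangle}\le K(2m^2+4m^2).$$
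Each strong pair contributes at least $4m^\tau$ to the left side. So one of the $m$ nodes has at most $3Km^{1-\tau}\le6D$ strong partners among them. We can therefore order $V_0$ so that each node has at most $6D$ later strong partners.

Let $N$ be the sum of $zz^\top$ over the following conforming vectors, with unspecified entries zero.

1. For each strong pair in $V_0$ with $i$ before $j$, take $z_i=D^{-1/2}$ and $z_j=\operatorname{sign}(\rho_{ij})\,n^{-1/2}$.
2. For each removed set $B$, node $i\notin B$ and sign $\sigma=\pm1$, take $z_i=\sigma D^{-1/2}$, and $z_j=n^{-1/2}$ for those $j\in B$ with $\operatorname{sign}\rho_{ij}=\sigma$.
3. For each removed set, take its indicator vector.

In the first two families, a node receives variance at most $6+2$ in the role of $i$ and at most $1$ in the role of $j$. The third family adds at most $1$, so $N_{ii}\le10$. Every strong pair has $|N_{ij}|\ge(Dn)^{-1/2}=n^{-1+\tau/4}$. Apply Lemma 5. $\square$

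*Part (b).* For $\tau<3/4$, Lemma 5 with $N=0$ suffices. Otherwise put $\lambda^2=8\log(8n)$. For $a\in\{\pm v_1,\dots,\pm v_n\}$, let $E_a$ be the event that $\langle g,a-b\rangle>0$ for all $b$ in this set with $\langle a,b\rangle\le0$. Define
$$w_a=e^{\lambda\langle g,a\rangle-\lambda^2}\mathbf 1_{E_a},\qquad z_i=w_{v_i}-w_{-v_i},\qquad N=E\,zz^\top.$$
The events $E_a$ and $E_b$ can occur together only if $\langle a,b\rangle>0$. Hence $z$ is conforming and $N_{ii}\le2$.

For a strong pair choose $a=v_i$ and $a'=\pm v_j$ with $\gamma=\langle a,a'\rangle\ge\tau$. Shifting the Gaussian mean gives
$$|N_{ij}|\ge Ew_aw_{a'}=e^{-\lambda^2(1-\gamma)}P^*(E_a\cap E_{a'}),$$
where $g$ has mean $\lambda(a+a')$ under $P^*$. If $\langle a,b\rangle\le0$, then
$$\langle a+a',a-b\rangle\ge1+\gamma-\sqrt{1-\gamma^2}\ge1,$$
and $\langle g,a-b\rangle$ has variance at most 4. The same holds with $a$ and $a'$ exchanged. Each of the at most $4n$ inequalities defining $E_a\cap E_{a'}$ thus fails with $P^*$-probability at most $e^{-\lambda^2/8}=1/(8n)$. It follows that
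$$|N_{ij}|\ge\tfrac12(8n)^{-8(1-\tau)}\ge\tfrac1{128}\,n^{-8(1-\tau)}.$$
Apply Lemma 5. $\square$

### A.4 Proof of Theorem 3

The construction is akin to examples in constant-cost communication complexity, where a separation of the same order appears in [7].

The nodes are pairs $(x,\sigma)$, with $x$ an $m\times m$ matrix over $\mathbb F_2$ and $\sigma=\pm1$. For uniform $u,v\in\mathbb F_2^m$,
$$2^{-\operatorname{rank}(x+y)}=E\big[(-1)^{u^\top xv}(-1)^{u^\top yv}\big],$$
so this kernel is positive semidefinite. Hence
$$\Sigma_{(x,\sigma),(y,\sigma')}=\tfrac1{10}\Big(2^{3-\operatorname{rank}(x+y)}+\sigma\sigma'+\mathbf 1_{(x,\sigma)=(y,\sigma')}\Big)$$
is a positive definite correlation matrix. An entry vanishes exactly when $\sigma\ne\sigma'$ and the rank is three. All other entries have magnitude at least $1/20$.

Let $P$ be the symmetric transition matrix of the walk that negates $\sigma$ and adds $uv^\top$ to $x$, for independent uniform nonzero $u,v$. Each step follows an edge. Three steps end at a node not adjacent to the start, unless the three $u$'s or the three $v$'s are linearly dependent. This exception has probability at most $8/(2^m-1)\le16\cdot2^{-m}$.

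Let $P_K$ be the restriction of $P$ to a clique $K$. The row sums of $P_K^3$ are at most $16\cdot2^{-m}$, so the spectral norm of $P_K$ is at most $3\cdot2^{-m/3}$. In a generating system each vector $w_S$ is supported on a clique. Therefore
$$\frac1n\sum_{i,j}P_{ij}|r_{ij}|\le\frac1n\sum_Sw_S^\top Pw_S\le3\cdot2^{-m/3}.$$
The left side is an average over edges, so some edge satisfies the bound. $\square$
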